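# The Backhaul Cost of an Interference Null: A Linear-to-Quadratic Transition for Discrete-Phase RISs in Multi-Cell Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-cell designs for reconfigurable intelligent surfaces (RISs) often replace the exchange of channel matrices by compact messages. We study how deep an interference null such messages can support. A surface with $N$ elements and $B$-bit phases, illuminated by a fixed beam, must protect $K\le N$ users in each of at least two neighboring cells. Each neighbor knows only its own channels, which contain independent Gaussian scattering. We identify a critical null depth $d^\star$, at which the leakage has been reduced by a factor of order $4^B(N/K)\log(8N/K)$. A protocol of at most $K^2D^2/(64B)$ bits reaches $D$ nats beyond this depth with probability at most $9e^{-KD/16}$, whatever its number of rounds or computing power. For Rayleigh fading, a fixed number of neighbors, direct paths no stronger than the reflected ones, and $\log^2N\lesssim K\lesssim N/B^3$, we also give protocols. Depths $2\le d\le d^\star-O(1)$ cost $\Theta(Kd)$ bits. For fixed $B$, depth $d^\star+D$ costs $\Theta(K^2D^2)$ bits, from $D=\log\log(8N/K)$ up to depths of order $N/K$. Finally, consider $J$ separately informed one-bit surfaces that protect the same users in Rayleigh fading, with no direct path and with $K$ and $N/K$ large. Sharing channels multiplies the attainable depth by about $J$, but any fixed relative improvement over sending nothing requires $\Omega(N^2)$ bits.

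**Keywords:** RIS; multi-cell coordination; interference nulling; discrete phase shifts; signaling overhead; communication complexity; symmetric binary perceptron

## 1. Introduction

A reconfigurable intelligent surface (RIS) can suppress the interference that a base station (BS) leaks into adjacent cells. Its phases must be chosen so that many reflected paths cancel at every protected user. These paths are measured by users in several cells, so no single BS holds the channel state information (CSI) needed to compute the null.

Summaq et al. [1] address this difficulty through hierarchical multi-agent learning. A master agent selects a finite-resolution RIS configuration and must respect an interference budget toward each neighbor. Cells exchange short summaries of their border users, derived in part from sensing, and never exchange channel matrices. The analysis in [1] bounds the sensitivity of a fixed policy to quantization, delay and CSI error, and counts the overhead of one message format.

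**Research gap and motivation.** That design rests on the premise that compact messages can take the place of CSI. Studying a particular scheme cannot establish the limits of this premise, since a better encoder or more interaction might always help. We therefore ask how many bits *any* protocol needs to meet a given leakage budget. In the regime we characterize, each additional decibel costs a constant number of bits per protected user until a critical depth is reached. Just beyond that depth, the total cost becomes quadratic in the number of users.

### 1.1. Related Work

Interference nulling by a continuous-phase RIS with centralized CSI is studied in [2,3], and the effect of discrete phases on beamforming gain in [4]. For zero-forcing with limited feedback, the required feedback grows linearly with the signal-to-noise ratio in decibels [5]. Information exchange among cooperating transmitters is studied in [6,7]. These works do not give a converse for interactive selection of discrete phases.

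With one-bit phases, nulling is a Euclidean version of the symmetric binary perceptron [8]. The scale of our critical depth is already familiar there. Gamarnik et al. [9] show that stable algorithms fail at constraint densities of order $\kappa^2\log(1/\kappa)$, where $\kappa$ is the margin, and they treat online algorithms in [10]. Hardness under lattice assumptions is proved in [11] and, for larger integer alphabets, in [12]. Our converse restricts only communication and needs no stability or hardness assumption.

The closest communication bound is due to Dagan, Kur and Shamir [13]. They prove a quadratic lower bound for *one-way* protocols that find an approximate real null vector of $N-1$ Gaussian constraints. Our protocols are fully interactive, and our instances can have exponentially many solutions.

Several proof ideas are borrowed. Lemma 3 adapts the "dangerous codeword" argument of Göös et al. [14], which builds on [15]. We replace their list-recovery and structure-versus-randomness steps with a moment bound on posterior probabilities. Lemma 1 is a robust form of Odlyzko's bound on sign vectors in a subspace [16], and uses volume sampling as in [17]. Our compact protocol is related to multiscale majority algorithms [18,19]. Lemma 4 combines a second moment, as in [8], with concentration, as in [20].

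### 1.2. Contributions

- **A converse for all protocols (Theorem 1).** Under Rician fading, going $D$ nats beyond the critical depth with probability above $9e^{-KD/16}$ requires more than $K^2D^2/(64B)$ bits. This holds even when all line-of-sight components are known everywhere.
- **The signaling–depth trade-off (Theorem 2).** Under Rayleigh fading, with moderate direct paths and the size condition (5), we determine the optimal number of bits up to constant factors for fixed $B$. The result covers depths up to order $N/K$, apart from a window of width $O(\log\log(8N/K))$.
- **The cost of collaboration among surfaces (Theorem 3).** For one-bit surfaces in Rayleigh fading, with no direct path and with $K$ and $N/K$ large, any fixed fraction of the collaboration gain in null depth costs the same order of signaling as all of it.

### 1.3. Organization of the Paper

Section 2 gives the model and Section 3 the protocols. Section 4 proves the converse and analyzes the protocols. Section 5 derives the two trade-off theorems. Section 6 discusses consequences and limitations, and Section 7 concludes.

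## 2. System Model

### 2.1. Finite-Resolution RIS and Channel Model

A master BS controls an RIS with $N$ elements and $q=2^B$ phase levels, where $B\ge1$. The set of configurations is

$$\mathcal X=\{x\in\mathbb C^N:\ x_n^q=1\text{ for all }n\}.$$

There are $J\ge2$ neighboring cells, each with $K\le N$ protected users. For a fixed transmit beam, the interference amplitudes in cell $j$ are

$$y_j(x)=h_j+A_jx\in\mathbb C^K, \tag{1}$$

where $h_j$ contains the direct paths and $A_j\in\mathbb C^{K\times N}$ the cascaded channels. This is the inter-cell channel of [1, Eq. (8)] applied to one beam. A line-of-sight BS–RIS link and independent fading on the RIS–user links lead to the following models.

**Assumption 1 (Rician fading).** $A_j=\bar A_j+G_j$, where all entries of $G_1,\dots,G_J$ are independent $\mathcal{CN}(0,1)$ variables. The quantities $h_j$ and $\bar A_j$ are arbitrary, deterministic and known to everyone.

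**Assumption 2 (Rayleigh fading).** Assumption 1 holds with $\bar A_j=0$ and $\|h_j\|^2\le NK$.

The matrix $\bar A_j$ may include everything that sensing or past observations can predict. Power is measured in units of the remaining scattering.

### 2.2. Inter-Cell Signaling Model

Only neighbor $j$ observes $A_j$. A *$T$-bit protocol* is a binary tree of depth at most $T$. At each internal node, a designated neighbor broadcasts one bit, which is an arbitrary measurable function of its matrix. Each leaf specifies a configuration.

The tree may depend on shared randomness independent of the $G_j$. This includes trained parameters and the master's own serving channels. Computation and the number of rounds are unrestricted. Implementing broadcast by relaying through the master multiplies the cost by at most $J$.

### 2.3. Problem Formulation

Logarithms are natural. A configuration has *null depth* $d$ if

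$$\|y_j(x)\|^2\le e^{-d}NK,\qquad j=1,\dots,J. \tag{2}$$

The mean scattered leakage of a fixed configuration is $NK$, so one nat of depth is $4.34$ dB of suppression. Let $T(d)$ be the least number of bits with which some protocol reaches depth $d$ with probability at least $1/2$. Define

$$L=\log\frac{8N}{K},\qquad d^\star=\log\frac{5q^2LN}{K},\qquad r^2=\frac{2K}{q^2L}=10Ne^{-d^\star}. \tag{3}$$

For $W\sim\mathcal{CN}(\mu,vI_K)$ we will use

$$\mathbb P(\|W\|^2\le sK)\le(es/v)^K,\qquad \mathbb P(\|W-\mu\|^2>2vK)\le e^{-K/4}. \tag{4}$$

The first bound follows by multiplying the peak density by the volume of the ball. The second is Chernoff's bound.

## 3. Proposed Two-Stage Protocol

Fix $J$ and $\eta\in(0,1]$. Unless stated otherwise, the constants $c,C$ and those implicit in $O(\cdot)$ depend only on $J$ and $\eta$. The protocol operates under Assumption 2 and

$$C\log^2N\le K\le \frac{N}{CB^3} \tag{5}$$

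for a sufficiently large $C$.

It starts from a commonly known configuration $x^0$, independent of the $A_j$, and changes at most $\eta N$ entries. If $x^0$ is steered toward a served user with cascaded gains $b_n$, that user's amplitude therefore changes by at most $2\eta N\max_n|b_n|$. Absorbing $x^0$ into the columns of the $A_j$, we take it to be the all-ones vector.

### 3.1. Compact Stage

In each round, every neighbor names a few groups of elements whose rotation cancels its current residual. Put

$$\Lambda=\lceil10^4J^2/\eta\rceil,\qquad s_1=4\pi^2\Lambda^2K,\qquad s_2=\frac{8\pi^2\Lambda^2K}{q^2L}.$$

Rounds have levels $s=6N,\,3N,\,3N/2,\dots$, and are run only while $s\ge s_2$. At level $s$, set $\tau=1$ if $s\ge s_1$ and $\tau=\sqrt{L/2}$ otherwise. Then $1\le\tau^2\le K$. Define

$$\ell=\lceil\Lambda K/\tau^2\rceil,\qquad t=\frac{sK}{\ell^2\tau^2},\qquad n=\lceil72\,\ell\tau e^{\tau^2}\rceil. \tag{6}$$

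Since $\Lambda K\le\ell\tau^2\le2\Lambda K$, we have $\ell t\le s/\Lambda$ and $t\ge s\tau^2/(4\Lambda^2K)\ge\pi^2/q^2$.

Choose a group size $g\le1+t$ and a $q$th root of unity $\omega$ such that

$$a=\sqrt g\,(\omega-1)\quad\text{satisfies}\quad t\le|a|^2\le4t. \tag{7}$$

For $t\ge1$, take $\omega=-1$ and $g=\lceil t/4\rceil$. For $t<1$, take $g=1$ and $\omega=e^{2\pi\mathrm i/2^b}$, with $b\le B$ the largest integer such that $|\omega-1|^2\ge t$. The upper bound in (7) then holds because successive values of $|\omega-1|^2$ differ by a factor of at most four, and the smallest is at most $4\pi^2/q^2$.

In every round, each neighbor owns a fresh pool of $n$ groups of $g$ elements. All pools are disjoint and fixed in advance. For a group $i$ in the pool of neighbor $j$, let $c_{l,i}$ be $g^{-1/2}$ times the sum of its columns in $A_l$. Let $\bar c_{l,j}$ be the average of these vectors over that pool. With independent $\xi_{l,j}\sim\mathcal{CN}(0,I_K/n)$, define

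$$w_{l,i}=c_{l,i}-\bar c_{l,j}+\xi_{l,j}. \tag{8}$$

**Algorithm 1 (one compact round).**

1. Neighbor $j$ writes its residual as $y_j=\|y_j\|\hat y_j$, with $\|\hat y_j\|=1$. It gives each group in its pool the score $\zeta_i=-\operatorname{Re}(a\,\hat y_j^{*}w_{j,i})/|a|$.
2. It selects groups with $\tau\le\zeta_i\le2\tau$, in index order, until $|a|\sum\zeta_i\ge\|y_j\|$. If this does not happen within $\ell$ selections, it selects nothing.
3. It broadcasts the selected set $I_j$. The master multiplies the phases of all selected groups by $\omega$.

### 3.2. Channel-Sharing Stage

For a target depth $d=d^\star+D$ with $D\ge0$, put $m=JK$ and

$$\Delta=D+B+\log L,\qquad \varepsilon_*=e^{-C_2\Delta},\qquad \varepsilon_0=e^{-16},\qquad \varepsilon_i=\varepsilon_{i-1}^{3/2}.$$

Let $I$ be the first index with $\varepsilon_I\le\max\{\varepsilon_*,m^{-3/5}\}$. The stage uses the accuracies $\varepsilon_1,\dots,\varepsilon_I$, followed by $\varepsilon_*$ if $\varepsilon_I>\varepsilon_*$. For each accuracy $\varepsilon$, it reserves a block of $n(\varepsilon)=\lceil C_1m\log(1/\varepsilon)\rceil$ elements. The constants $C_1\ge7$ and $C_2\ge24$ are fixed in Section 4.5.

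The compact stage is run first, with the reserved columns left out of all residuals. The blocks are then added one at a time.

**Algorithm 2 (one block, with accuracy $\varepsilon$ and size $n$).**

1. Each neighbor broadcasts its $K\times n$ block of channels to operator-norm accuracy $\sqrt{\varepsilon K}/4$, and its residual to Euclidean accuracy $\sqrt{\varepsilon Kn}/4$.
2. The master chooses signs for the block that minimize the norm of the quantized residual, stacked over all neighbors.
3. Each neighbor adds the block's true contribution to its residual.

## 4. Theoretical Analysis

The converse rests on one observation. A short transcript can make only a few configurations likely to be good for a given neighbor. When a configuration first becomes likely to be good for one neighbor, it is still very unlikely to be good for another.

### 4.1. Configurations Near a Subspace

**Lemma 1 (Counting bound).** *If $V\subseteq\mathbb C^N$ is a subspace of dimension at most $k$, then at most $q^{2k}e^{9K/7}$ points of $\mathcal X$ lie within distance $r$ of $V$.*

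**Proof.** Assume there is such a point, and let $X$ be uniform on the set of them. The eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of $\Sigma=\mathbb E XX^*$ satisfy

$$\sum_{i>k}\lambda_i\le\mathbb E\operatorname{dist}(X,V)^2\le r^2.$$

For a coordinate set $S$, let $R(S)$ be the total mean-square error of the best linear predictor of $X$ from $X_S$. We claim that $R(S)\le2r^2$ for some $S$ with $|S|\le2k$.

This is immediate if $\operatorname{rank}\Sigma\le2k$. Otherwise, let $e_p$ be the $p$th elementary symmetric polynomial of the eigenvalues. For $i\notin S$, the determinant of $\Sigma_{S\cup\{i\}}$ equals $\det\Sigma_S$ times the mean-square prediction error of $X_i$. Hence

$$\sum_{|S|=2k}\det(\Sigma_S)R(S)=(2k+1)e_{2k+1},\qquad \sum_{|S|=2k}\det\Sigma_S=e_{2k}>0.$$

Every monomial of $e_{2k+1}$ contains at least $k+1$ indices above $k$. Thus $(k+1)e_{2k+1}\le e_{2k}\sum_{i>k}\lambda_i$, and averaging proves the claim.

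Let $\hat X$ be the resulting predictor, and round each coordinate to a nearest $q$th root of unity $\tilde X_n$. Write $X_n=\tilde X_ne^{2\pi\mathrm iZ_n/q}$ with integers $|Z_n|\le q/2$. Then

$$4|Z_n|/q\le|X_n-\tilde X_n|\le2|X_n-\hat X_n|,$$

so $\sum_n\mathbb EZ_n^2\le q^2r^2/2=K/L$. Gibbs' inequality gives

$$H(Z_n)\le L\,\mathbb EZ_n^2+\log\sum_{z\in\mathbb Z}e^{-Lz^2}\le L\,\mathbb EZ_n^2+\frac{2e^{-L}}{1-e^{-L}}\le L\,\mathbb EZ_n^2+\frac{2K}{7N}.$$

Since $X_S$ and the $Z_n$ determine $X$, we obtain $H(X)\le2k\log q+9K/7$. □

**Lemma 2 (Moment bound).** *Let $A$ be one of the matrices in Assumption 1, and let $\mathcal F\subset\mathcal X\times\mathbb C^K$ be finite. Call $(x,u)$ satisfied if $\|Ax-u\|^2\le sK$. Suppose that, for every matrix and every $x$, at most $b$ pairs $(x,u)\in\mathcal F$ are satisfied. For an integer $k\ge1$, put*

$$p_0=(es/r^2)^K,\qquad M_k=q^{2(k-1)}e^{9K/7}.$$

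*Each pair is satisfied with probability at most $p_0$, and the number $Z$ of satisfied pairs obeys*

$$\mathbb EZ^k\le(bM_k+p_0|\mathcal F|)^k.$$

**Proof.** The first assertion follows from (4), since $r^2\le N$.

Fix at most $k-1$ pairs, and let $V$ be the span of their configurations. Whether they are satisfied depends only on the restriction of $A$ to $V$. Given that restriction, $Ax$ is complex Gaussian with covariance $\operatorname{dist}(x,V)^2I_K$.

By Lemma 1, configurations within distance $r$ of $V$ contribute at most $bM_k$ satisfied pairs. By (4), every other pair has conditional probability at most $p_0$. The conditional mean of $Z$ is therefore at most $bM_k+p_0|\mathcal F|$. Expand $Z^k$ as a sum over $k$-tuples of pairs and apply this bound $k$ times. □

### 4.2. A Lower Bound for Interactive Search

Suppose that $J\ge2$ parties hold independent inputs, and that the input of party $j$ determines a subset $S_j$ of a finite set $\mathcal U$. Let $\mathcal R\subseteq\mathcal U^J$ be a relation in which any $J-1$ coordinates determine the remaining one. A tuple in $\mathcal R$ is *valid* if $u_j\in S_j$ for every $j$.

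**Lemma 3 (Interactive search).** *Suppose that $p>0$, $M\ge1$ and an integer $k\ge1$ satisfy*

$$\mathbb P(u\in S_j)\le p,\qquad \mathbb E|S_j\cap\mathcal H|^k\le(M+p|\mathcal H|)^k$$

*for all $j$, all $u\in\mathcal U$ and all $\mathcal H\subseteq\mathcal U$. For every $Q\ge1$, a $T$-bit protocol outputs a valid tuple with probability at most*

$$2^TQ^{-k}+J(T+1)(2Q)^JM^{J-1}p. \tag{9}$$

**Proof.** Fix the shared randomness and ignore nodes of probability zero. The inputs that reach a node $v$ form a product set $E_1(v)\times\dots\times E_J(v)$. They therefore remain independent conditional on reaching $v$. Write $P(v)$ for the probability of reaching $v$, and set

$$\pi_j(v,u)=\mathbb P(u\in S_j\mid E_j(v)),\qquad\theta=2Qp.$$

Call $u$ *heavy* for $j$ at $v$ if $\pi_j(v,u)>\theta$, and *light* otherwise. Call $v$ *rare* if $P(v)<Q^{-k}$.

*Step 1 (heavy points have small total mass).* Suppose $v$ is not rare. Let $\mathcal H$ be the heavy set of party $j$, and put $W=\sum_{u\in\mathcal H}\pi_j(v,u)\ge\theta|\mathcal H|$. Conditional Jensen's inequality gives

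$$Q^{-k}W^k\le\mathbb P(E_j(v))\,W^k\le\mathbb E|S_j\cap\mathcal H|^k.$$

Thus $W\le Q(M+p|\mathcal H|)\le QM+W/2$, so $W\le2QM$.

*Step 2 (critical tuples are rarely valid).* Call a tuple in $\mathcal R$ *critical* at $v$ if exactly one of its coordinates is light. The heavy coordinates determine the light one. By independence and Step 1, conditional on reaching a node that is not rare, some critical tuple is valid with probability at most $J\theta(2QM)^{J-1}$.

The sum of $P(v)$ over internal nodes is at most $T$. Hence the probability that the run visits an internal node that is not rare and has a valid critical tuple is at most $TJ\theta(2QM)^{J-1}$.

*Step 3 (the output).* The run ends at a rare leaf with probability at most $2^TQ^{-k}$. The probability that the output is valid and has a light coordinate at its leaf is at most $\theta$.

In every other successful run, no visited node is rare, and all $J$ output coordinates are heavy at the leaf. None is heavy at the root. Each bit changes the posterior of only one party, so the output tuple was critical at some internal node of the run. Step 2 bounds the probability of this case. Adding the three bounds gives (9). □

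### 4.3. Converse Beyond the Critical Depth

**Theorem 1 (Quadratic signaling barrier).** *Under Assumption 1, let $1\le K\le N$, $B\ge1$, $J\ge2$ and $D>0$. Every protocol with*

$$T\le\frac{K^2D^2}{64B}$$

*bits reaches depth $d^\star+D$ with probability at most $9e^{-KD/16}$.*

**Proof.** Condition on the inputs of neighbors $3,\dots,J$, leaving a two-party protocol. Set $s=Ne^{-d^\star-D}=r^2e^{-D}/10$, and let $S_j=\{x\in\mathcal X:\|y_j(x)\|^2\le sK\}$.

Apply Lemma 2 to the pairs $(x,-h_j)$ with $x\in\mathcal H$, taking $b=1$. It gives the hypotheses of Lemma 3 for $\mathcal U=\mathcal X$ and the equality relation, with

$$M=M_k,\qquad p=(e^{1-D}/10)^K.$$

Put $\nu=KD$, $Q=e^{\nu/8}$ and $k=\lceil\nu/(8\log q)\rceil$. Since $e^{16/7}<10$,

$$Q^2Mp\le e^{\nu/4}q^{2(k-1)}e^{-\nu}\le e^{-\nu/2}.$$

Moreover, $k\log Q\ge\nu^2/(64B\log2)\ge2T\log2$, because $2(\log2)^2<1$. It follows that $2^TQ^{-k}\le Q^{-k/2}\le e^{-\nu/16}$. Finally, $T+1\le1+\nu^2/64\le e^{\nu/8}$. The bound (9) is therefore at most

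$$e^{-\nu/16}+8e^{-3\nu/8}\le9e^{-\nu/16}.\qquad\square$$

### 4.4. Analysis of the Compact Stage

Let $C_0=\log(40\pi^2\Lambda^2)$, so that $s_2=Ne^{-(d^\star-C_0)}$.

**Proposition 1 (Linear signaling).** *Under Assumption 2 and (5), the compact stage reaches any depth $1\le d\le d^\star-C_0$ with probability at least $0.99$. It uses $O(Kd)$ bits and at most $\eta N/2$ elements. The same holds for the partial residuals when a fixed set of at most $N/2$ columns is left out.*

**Proof.** By (4), the initial residuals satisfy $\|y_j\|^2\le6NK$, except with probability $Je^{-K/4}$. We show that a round at level $s$ improves the bound $\|y_j\|^2\le sK$ by a factor of two.

*Step 1 (selection).* Gaussian deviations from a sample mean are independent of that mean. The vectors in (8) are therefore independent $\mathcal{CN}(0,I_K)$ vectors, independent of the pool means. The starting residuals depend on the current pools only through those means, so they are independent of these vectors.

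Given the residuals, the scores are thus independent $\mathcal N(0,1/2)$ variables. Integrating their density over $[\tau,\tau+1/\tau]$ gives

$$\mathbb P(\tau\le\zeta_i\le2\tau)\ge\frac{e^{-\tau^2}}{36\tau}.$$

Each pool has at least $2\ell$ eligible groups in expectation, and at least $\ell$ except with probability $e^{-\ell/4}$. Since $|a|\ell\tau\ge\sqrt{sK}$, selection then stops within $\ell$ groups. Its overshoot is at most $2\tau|a|$.

*Step 2 (the new residual).* After the round, neighbor $l$ has residual

$$y_l'=y_l+a\sum_j\sum_{i\in I_j}w_{l,i}+a\sum_j|I_j|(\bar c_{l,j}-\xi_{l,j}).$$

Condition on the starting residuals and all scores. For $i\in I_l$, the component of $aw_{l,i}$ along the real line through $\hat y_l$ is $-|a|\zeta_i\hat y_l$. These components cancel $y_l$ up to the overshoot.

The remainder of the double sum is a centered Gaussian vector in $\mathbb R^{2K}$. Its covariance is dominated by that of $\mathcal{CN}(0,J\ell|a|^2I_K)$. By (4), its norm is at most $|a|\sqrt{2J\ell K}$, except with probability $e^{-K/4}$.

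Separately, (4) gives $\|\bar c_{l,j}-\xi_{l,j}\|\le2\sqrt{K/n}$, except with probability $e^{-K/4}$. On all these events, $n\ge\ell$ and $\tau^2\le K$ imply

$$\|y_l'\|\le(2+\sqrt{2J}+2J)|a|\sqrt{\ell K}\le4J|a|\sqrt{\ell K}.$$

By (7), $\|y_l'\|^2\le64J^2\ell tK\le64J^2sK/\Lambda\le sK/2$.

*Step 3 (cost).* Depth $d$ takes $O(d)$ rounds, all at levels above $Ne^{-d}\ge s_2$. A selected set costs at most $1+\ell\log_2(en/\ell)=O(\ell\tau^2)=O(K)$ bits. There are $O(L+B)$ rounds, each failing with probability $O(e^{-K/(4L)})$. By (5), the total failure probability is at most $0.01$.

A pool contains at most

$$ng\le73\,\tau e^{\tau^2}(2\Lambda K+s/\Lambda)$$

elements. For $s\ge s_1$, this is at most $400s/\Lambda$. These rounds together use at most $4800JN/\Lambda\le\eta N/4$ elements. The remaining $O(B+\log L)$ rounds each use $O(\sqrt{LNK})$ elements. Their total is also at most $\eta N/4$, since $N/K\ge CB^3$. □

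### 4.5. Analysis of the Channel-Sharing Stage

**Lemma 4 (Cancelling a given residual).** *Let $A\in\mathbb C^{m\times n}$ have independent $\mathcal{CN}(0,1)$ entries, with $n\ge100m$. Let $e^42^{-n/m}\le\varepsilon\le1$ and $0\le\sigma\le1$. For a fixed $y$ with $\|y\|^2\le\sigma nm$, define*

$$F=\min_{z\in\{\pm1\}^n}\frac{\|y+Az\|}{\sqrt{nm}}.$$

*(a) $\mathbb P(F\le3\sqrt\varepsilon)\ge(1-4m/n-6e^{-m/4})\,e^{-m\sigma^2}$.*

*(b) If $m\ge20$ and $\varepsilon\ge\max\{\sigma^2,1/m\}$, then $\mathbb P(F>6\sqrt\varepsilon)\le e^{-m\varepsilon}$.*

**Proof.** Put $\alpha=m/n$, $U_z=(y+Az)/\sqrt n$, $W_z=e^{-\|U_z\|^2/\varepsilon}$ and $Y=\sum_zW_z$. For two sign vectors, let $\rho=z^{\mathsf T}z'/n$ and $\tilde\rho=\rho/(1+\varepsilon)$. Gaussian integration gives

$$\frac{\mathbb EW_zW_{z'}}{(\mathbb EW_z)^2}
=(1-\tilde\rho^2)^{-m}\exp\!\left(\frac{2\tilde\rho\|y\|^2}{n(1+\varepsilon)(1+\tilde\rho)}\right)
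\le e^{m\sigma^2}(1-\tilde\rho^2)^{-m}e^{m\rho^2},$$

where we used $2\sigma|\rho|\le\sigma^2+\rho^2$.

We average the last two factors over uniform $z,z'$. Write $|\rho|=1-2\beta$, so that $1-\tilde\rho^2\ge\max\{\varepsilon/2,\beta\}$. There are three ranges.

- The range $|\rho|\le1/2$ contributes at most $\mathbb Ee^{3m\rho^2}\le(1-6\alpha)^{-1/2}\le1+4\alpha$.
- The range $\beta\le\alpha^2$ has probability at most $2^{1-n}(e/\alpha^2)^{\alpha^2n}\le2^{1-n}e^m$. It contributes at most $2^{1-n}(2e^2/\varepsilon)^m\le2e^{-m}$.
- The remaining range has probability at most $2e^{-n/8}$. It contributes at most $2e^{-n/8}(e/\alpha^2)^m\le2e^{-m}$.

Consequently, $\mathbb EY^2\le e^{m\sigma^2}(1+4\alpha+4e^{-m})(\mathbb EY)^2$.

Let $Y'$ retain only the terms of $Y$ with $\|U_z\|\le3\sqrt{\varepsilon m}$. Under the law weighted by $W_z$, the vector $U_z$ is Gaussian with covariance $\varepsilon I_m/(1+\varepsilon)$ and mean of norm at most $\varepsilon\sqrt m$. Thus (4) gives $\mathbb EY'\ge(1-e^{-m/4})\mathbb EY$. Part (a) follows from $\mathbb P(Y'>0)\ge(\mathbb EY')^2/\mathbb EY^2$.

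For (b), $F$ is $m^{-1/2}$-Lipschitz in $A$ for the Frobenius norm. By Gaussian concentration, each one-sided deviation of size $h$ from its mean has probability at most $e^{-mh^2}$. Part (a) gives $\mathbb P(F\le3\sqrt\varepsilon)\ge e^{-m\sigma^2-1}$. Hence

$$\mathbb EF\le3\sqrt\varepsilon+\sqrt{\sigma^2+1/m}\le5\sqrt\varepsilon.$$

A second application of concentration proves (b). □

We quantize using two standard facts [21, Ch. 4]. A standard Gaussian $K\times n$ matrix with $K\le n$ has operator norm $O(\sqrt n)$, except with probability $e^{-n}$. A ball of radius $R$ in a normed space of real dimension $k$ has an $h$-net of at most $(1+2R/h)^k$ points.

**Proposition 2 (Quadratic signaling).** *Under Assumption 2 and (5), let $d=d^\star+D\le cN/K$ with $D\ge0$. The two stages reach depth $d$ with probability at least $1/2$. They use $O(K^2\Delta^2)$ bits and change at most $\eta N$ elements.*

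**Proof.** *Step 1 (one block).* Run the compact stage to depth $d^\star-C_0$. The stacked residual then satisfies $\|y\|^2\le s_2m$. Since $s_2=O(K)$, we can choose $C_1$ so that $\|y\|^2\le49\varepsilon_0n(\varepsilon_1)m$.

Suppose that $\|y\|^2\le\sigma n(\varepsilon_i)m$ before block $i$, where $\sigma=49\varepsilon_{i-1}$. The block is independent of $y$ and meets the size conditions of Lemma 4. For $i\le I$, we have $\sigma^2\le\varepsilon_i$ and $\varepsilon_i\ge m^{-9/10}$, so part (b) applies.

Quantization changes the normalized objective of every sign vector by at most $\sqrt{\varepsilon_i}/2$. The chosen signs therefore give

$$\|y'\|^2\le49\varepsilon_in(\varepsilon_i)m,$$

except with probability $O(e^{-m^{1/10}})$. Since block sizes increase, the induction continues. As $I=O(\log\log m)$, all these steps succeed with probability at least $0.99$.

*Step 2 (the last block).* If $\varepsilon_I>\varepsilon_*$, the extra block starts with $\sigma\le49m^{-3/5}$. Then $m\sigma^2\le2401m^{-1/5}$, which is small under (5). By Lemma 4(a), that block gives the same residual bound at accuracy $\varepsilon_*$ with probability at least $0.8$.

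In either case, the final accuracy is some $\varepsilon\le\varepsilon_*$. The final squared residual is at most

$$49\varepsilon n(\varepsilon)m=O(K^2\sqrt{\varepsilon_*}).$$

For large $C_2$, this is below $K^2e^{-D}/(5q^2L)=e^{-d}NK$.

*Step 3 (cost).* The numbers $\log(1/\varepsilon_i)$ grow geometrically, and $\varepsilon_I\ge\varepsilon_*^{3/2}$. The blocks therefore contain $O(K\Delta)$ elements in total. This is at most $\eta N/2$, because $\Delta\le d\le cN/K$.

By the net bound, a block costs $O(Kn(\varepsilon)\log(1/\varepsilon))=O(K^2\log^2(1/\varepsilon))$ bits. These costs sum to $O(K^2\Delta^2)$. Under (5), this also absorbs the $O(Kd^\star)$ bits of the compact stage. □

## 5. Communication Analysis

### 5.1. One Surface Protecting Several Cells

**Theorem 2 (Signaling–depth trade-off).** *Fix $J\ge2$ and $\eta\in(0,1]$. There are constants $c,C>0$, depending only on $J$ and $\eta$, such that the following hold under Assumption 2 and (5).*

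*(a) If $2\le d\le d^\star-C$, then*

$$cKd\le T(d)\le CKd.$$

*(b) If $d=d^\star+D\le cN/K$ with $D\ge1$, then*

$$\frac{K^2D^2}{64B}\le T(d)\le CK^2(D+B+\log L)^2.$$

*(c) If $d\ge2+N\log q/(JK)$, then $T(d)=\infty$.*

*The upper bounds are attained while changing at most $\eta N$ entries of any commonly known starting configuration independent of the $A_j$.*

**Proof.** The upper bounds are Propositions 1 and 2. The lower bound in (b) follows from Theorem 1, since $9e^{-K/16}<1/2$ for $K\ge47$.

By (4), a fixed configuration has depth $d$ with probability at most $e^{-JK(d-1)}$. Once its shared randomness is fixed, a $T$-bit protocol has at most $2^T$ outputs. Success probability $1/2$ therefore requires $(T+1)\log2\ge JK(d-1)$, which gives the lower bound in (a). A union bound over all $q^N$ configurations proves (c). □

For fixed $B$, the cost thus rises from $O(K\log(N/K))$ to $\Omega(K^2)$ within a constant number of decibels. It is $\Theta(K^2D^2)$ in the range of (b) once $D\ge\log L$. Each extra bit of phase resolution moves $d^\star$ by about 6 dB.

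### 5.2. Several Collaborating Surfaces

Now let each of $J$ cells control its own surface of $N$ one-bit elements. All surfaces reflect one signal toward the same $K$ users, and there is no direct path. The matrices $A_1,\dots,A_J$ have independent $\mathcal{CN}(0,1)$ entries.

Cell $j$ knows $A_j$ and chooses $x_j\in\{\pm1\}^N$ from that matrix and the transcript. It need not announce its choice. Depth $d$ now means

$$\Big\|\sum_{j=1}^JA_jx_j\Big\|^2\le e^{-d}NK.$$

Put $d_1=(N/K)\log2$.

**Theorem 3 (Cost of collaboration).** *Fix $J\ge2$ and $\delta\in(0,1]$. There are constants $c=c(J)>0$ and $C=C(J,\delta)$ such that, for $C\le K\le N/C$ and success probability $1/2$:*

*(a) depth $d_1-C$ is attainable with no communication;*

*(b) depth $Jd_1-C$ is attainable with $CN^2$ bits;*

*(c) depth $(1+\delta)d_1$ requires at least $c\delta^2N^2$ bits.*

**Proof.** For (a), each cell minimizes its own contribution. Apply Lemma 4(a) with $y=0$, $\sigma=0$, $m=K$, $n=N$ and $\varepsilon=e^42^{-N/K}$. With probability at least $1/2$, every contribution has norm at most $3\sqrt{\varepsilon NK}$. The triangle inequality gives the claim.

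For (b), apply the same lemma to all $JN$ columns, with $\varepsilon=e^42^{-JN/K}$. Each cell broadcasts its matrix to operator-norm accuracy $\sqrt{\varepsilon K}$, using $O(KN\cdot N/K)=O(N^2)$ bits. All cells compute the same minimizer for the quantized matrices. Its true residual is $O(\sqrt{\varepsilon NK})$.

For (c), put $d=(1+\delta)d_1$ and $s=Ne^{-d}$.

*Step 1 (reduction to search).* Consider the lattice $\sqrt s\,(\mathbb Z+\mathrm i\mathbb Z)^K$. By comparing volumes, any ball of radius $R\sqrt{sK}$ contains at most $(\pi e(R+1)^2)^K$ of its points. Let $\mathcal U$ be the set of lattice points of norm at most $3JN\sqrt K$.

Extend the protocol by having each cell $j<J$ announce a nearest lattice point $u_j$ to $A_jx_j$. Set $u_J=-\sum_{j<J}u_j$. Except with probability $Je^{-NK/4}$, every matrix has squared Frobenius norm at most $2NK$, and then all these points lie in $\mathcal U$. A cell whose point lies outside $\mathcal U$ announces zero. The extension costs $O(K(d+\log N))=O(N\log N)$ bits.

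Each rounding error is at most $\sqrt{sK/2}$. Outside the exceptional event, success therefore implies that every $u_j$ belongs to

$$S_j=\{u\in\mathcal U:\ \|A_jx-u\|^2\le J^2sK\text{ for some }x\in\{\pm1\}^N\}.$$

Apply Lemma 2 at level $J^2s$ to $\{\pm1\}^N\times\mathcal H$, with $b=(\pi e(J+1)^2)^K$. It gives the hypotheses of Lemma 3 for the relation $\sum_ju_j=0$, with

$$M=bM_k,\qquad p=2^N(eJ^2s/r^2)^K\le e^{-\nu+Kd^\star+O(K)},\qquad \nu=\delta N\log2.$$

*Step 2 (parameters).* Take $Q=e^{\nu/(8J)}$ and $k=\lceil\nu/(16J)\rceil$. Since $d^\star=O(\log(N/K))$, for sufficiently large $N/K$ we have

$$(2Q)^JM^{J-1}p\le e^{-3\nu/4+Kd^\star+O(K)}\le e^{-\nu/2}.$$

Suppose the extended protocol has at most $\nu^2/(256J^2)$ bits. The first term of (9) is then at most $Q^{-k/2}$. The success probability is at most

$$e^{-\nu/(16J)}+J(\nu^2+1)e^{-\nu/2}+Je^{-NK/4}<\tfrac12.$$

The original protocol thus needs at least $\nu^2/(256J^2)-O(N\log N)\ge c\delta^2N^2$ bits. □

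## 6. Discussion

### 6.1. Learned and Sensing-Assisted Coordination

A centrally trained policy is a protocol in the sense of Section 2.2, provided its training data are independent of the current scattering and the cells interact only through counted messages. Theorem 1 then applies regardless of its architecture. Exact knowledge of user positions and line-of-sight channels does not remove the barrier, because $\bar A_j$ and $h_j$ are already public.

The theorem also limits learning by trial within one channel realization. Suppose each neighbor returns $b$ bits per trial and $KD\ge47$. Reaching depth $d^\star+D$ with probability $1/2$ then takes more than $K^2D^2/(64BJb)$ trials. Conversely, Theorem 2(a) supports the premise of [1] at moderate depths, where short index messages are order-optimal.

### 6.2. The Symmetric Binary Perceptron

**Corollary 1.** *Let $G\in\mathbb R^{4K\times N}$ have independent standard normal entries, with $K\le N$ and $\alpha=4K/N$. Give half of its rows to each of two parties. If*

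$$\kappa^2\le\frac{\alpha}{220\log(32/\alpha)},$$

*then a protocol of at most $\alpha^2N^2/1024$ bits outputs $x\in\{\pm1\}^N$ with $\|Gx\|_\infty\le\kappa\sqrt N$ with probability at most $9e^{-\alpha N/64}$.*

**Proof.** Each party combines its two blocks of $K$ rows as $A_j=(G_j'+\mathrm iG_j'')/\sqrt2$. A solution satisfies $\|A_jx\|^2\le\kappa^2NK$. For $q=2$, we have $e^{-d^\star}=\alpha/(80\log(32/\alpha))$. Since $80e<220$, Theorem 1 applies with $D=1$. □

Up to a constant factor, this communication barrier begins at the density where [9] rules out stable algorithms.

### 6.3. Limitations and Future Research Directions

These results are scaling laws. The constants in the protocols are large, and the converse is numerically weak for the 2–12 users per cell simulated in [1]. The model has a fixed beam and one channel realization, and the upper bounds require Rayleigh fading. Algorithm 2 and the protocols of Theorem 3 use exhaustive search, so they establish signaling costs but not practical running times.

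We have not determined the exact transition point, the order of $T(d)$ for $-C<d-d^\star<\log L$, or the optimal dependence on $B$ beyond the transition.

## 7. Conclusions

Under independent Gaussian scattering, discrete phases limit the null depth that compact inter-cell messages can deliver. In the Rayleigh regime (5) with fixed phase resolution, the optimal signaling is linear in the number of protected users below a critical depth and quadratic beyond a narrow transition window. For separately informed one-bit surfaces with $K$ and $N/K$ large, any fixed relative gain in depth from collaboration requires the same order of signaling as exchanging the quantized channels. Neither additional rounds nor additional computation avoids these costs.
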